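\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RF}{R_{\mathrm{F}}}
\newcommand{\Rna}{R_{\mathrm{na}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\RaF}{R_{\mathrm{aF}}}
\DeclareMathOperator{\pen}{pen}

\begin{document}
\begin{frontmatter}
\title{On the near-optimality of Fourier encoding under noise: universality and the limits of wavelet encoding}
\author{Claude}
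\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what can be gained by replacing the Fourier samples of an imaging device with measurements against wavelets, or against any other profiles bounded by one, when each measurement carries Gaussian noise. Our first result is that Fourier encoding is universal among non-adaptive schemes. For every compact, convex, symmetric, translation-invariant class of images on the $d$-dimensional torus, any $M$ non-adaptive measurements can be replaced by $M+N$ Fourier samples, where $N$ counts the Fourier coefficients that can exceed the noise level. The worst-case root mean square $L^2$ error grows by at most a factor $C\sqrt{\log(2+H)}$. Here $H$ is the metric entropy of the class at the original error and $C$ is absolute. The term $N$ cannot be omitted.

Our second result concerns adaptive schemes at a fixed noise level. On bounded classes defined by the sizes of the wavelet coefficients at each level, adaptivity saves at most a factor of order $\log M$ in the number of measurements, up to an additive error of order $M^{-1/2}$. On Besov balls off one critical line it saves only a constant factor. For univariate functions of bounded variation, an adaptive Haar encoding does save the full factor $\log M$, which no non-adaptive scheme and no adaptive Fourier scheme can do.
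\end{abstract}
\end{frontmatter}

\section{Introduction}
An imaging method consists of a device, which takes measurements, and an algorithm, which turns them into a picture. Changing the algorithm is cheap and changing the device is not. It is therefore valuable to know when a change of device cannot help. In this paper we study this question for devices that sample the Fourier transform, the main example being Magnetic Resonance Imaging (MRI).

\subsection{Wavelet encoding}
An MR scanner need not measure against complex exponentials. By shaping the excitation, it can integrate the image against other \emph{profiles}. Weaver, Healy and their coauthors \cite{HW,WXHD} proposed to use wavelets. This is attractive because images are sparse in wavelet bases, and because later profiles can be directed at the edges revealed by earlier ones. Its known weakness is a low signal-to-noise ratio \cite{Panych}. The magnetization available at each point is limited, so a profile of small support produces a weak signal, whilst the thermal noise is unchanged.

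\subsection{The question of universality}
Adcock, Hansen and Poon \cite{AHP} proved that the first $N$ wavelet coefficients of a function can be computed stably from $\mathcal{O}(N)$ Fourier samples by generalized sampling. See \cite{AHKM} for two dimensions. They inferred that modifying the scanner has little to offer.

The competitor in that comparison is a device which returns the coarsest wavelet coefficients. This leaves the general question open. Can some other profiles, combined with a nonlinear reconstruction and perhaps chosen adaptively, beat Fourier sampling on some class of images? We address it in the model
\begin{equation}\label{model}
y_t=\ip{f}{\psi_t}+\sigma\xi_t,\qquad \|\psi_t\|_{\infty}\le 1,\qquad t=1,\ldots,M,
\end{equation}
where the $\xi_t$ are independent Gaussians.

\subsection{Main results}
Our first result, Theorem \ref{t:univ}, converts any non-adaptive scheme into a Fourier scheme: one samples frequencies according to the \emph{mean power spectrum} of the given profiles. The image class must be compact, convex, symmetric and translation-invariant, and the error may be measured in the norm of any homogeneous Banach space. No sparsity or wavelet structure is assumed. The number of samples grows only by the number of Fourier coefficients that can exceed $\sigma$. The error grows by at most the logarithm of the metric entropy, and by its square root in a Hilbert norm. Hence, at a fixed noise level and for any such class with polynomial entropy, no non-adaptive modification of the scanner improves the exponent of convergence.

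The remaining results concern adaptive profiles, with $L^2$ error and fixed $\sigma$. Consider a bounded class that is unchanged when wavelet coefficients are shrunk, or permuted within a level. Theorem \ref{t:adapt} shows that one fixed Fourier pattern of $\mathcal{O}(M\log M)$ samples matches every adaptive scheme with $M$ measurements, up to a constant factor and an additive error $\mathcal{O}(M^{-1/2})$. On Besov balls off a critical line, $\mathcal{O}(M)$ samples suffice (Theorem \ref{t:besov}).

There is an exception, and it is a natural one. Univariate functions of bounded variation lie on the critical line. For them, an adaptive Haar encoding saves a factor of exactly the order $\log M$ (Theorem \ref{t:BV}). The saving requires both a modified scanner and adaptivity.

\subsection{Related works}
Near-optimality of Fourier sampling is known for particular classes in the absence of noise: piecewise H\"older functions \cite{ABK}, cartoon-like images \cite{KL} and Besov balls \cite{Siegel}. In the last case Siegel also shows that a logarithmic loss can be unavoidable. Theorem \ref{t:univ} is of a different kind, since it compares two devices on an arbitrary invariant class without determining the optimal error of either.

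Averaging a design over a symmetry group goes back to Kiefer \cite{Kiefer}. That argument needs the risk to be convex in the information matrix. This holds for the classical criteria of linear estimation, but we know of no such property for the minimax risk. We replace convexity by an iteration of posterior means. Its ingredients are the exchangeability of the signal and a posterior sample, known as the Nishimori identity \cite{ZK}, and an information bound of the type used by Russo and Zou \cite{RZ}.

The limits of adaptive sensing of sparse vectors are studied in \cite{ACD} under an $\ell^2$ constraint, and in \cite{DMNW} for measurements from a fixed ensemble such as the Fourier basis. Our adaptive scheme borrows sequential screening from \cite{HCN,MN} and multiplexing from \cite{HS}. Our Fourier upper bounds for wavelet classes use standard estimators \cite{BM,DJ}, and the exponents in Theorem \ref{t:besov} are those of an inverse problem of degree $d/2$ \cite{Donoho,JKPR}. What is new there is that they also bound all adaptive encodings.

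\subsection{Outline}
Section \ref{s:setup} fixes the framework and Section \ref{s:ex} gives three examples. The results are stated in Section \ref{s:main} and proved in Sections \ref{s:p1}--\ref{s:p3}.

\section{Encoding schemes}\label{s:setup}

\subsection{Schemes and their risk}
Let $\bbT^d=\mathbb{R}^d/\mathbb{Z}^d$, $e_k(x)=e^{2\pi i k\cdot x}$ and $\hat f(k)=\ip{f}{e_k}$. Functions are complex-valued. In \eqref{model}, the $\xi_t$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$. Logarithms are natural.

\begin{definition}
A scheme consists of a random seed $\omega$, profiles $\psi_t=\psi_t(\omega,y_1,\ldots,y_{t-1})$ bounded by one, and a reconstruction $F=F(\omega,y_1,\ldots,y_M)$, all measurable. It is non-adaptive if the profiles depend only on $\omega$. It is a Fourier scheme if every profile is some $e_k$; repetitions are allowed. Its risk on a class $K$, in a norm $\|\cdot\|$, is
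$$
\sup_{f\in K}\big(\bbE_f\|F-f\|^2\big)^{1/2}.
$$
\end{definition}

We write $\Rad(M)$, $\Rna(M)$, $\RaF(M)$ and $\RF(M)$ for the infimum of the risk over, respectively, all schemes, non-adaptive schemes, Fourier schemes and non-adaptive Fourier schemes, with at most $M$ measurements. Thus $\Rad\le\Rna\le\RF$ and $\Rad\le\RaF\le\RF$.

Let $P_f$ be the law of $(\omega,y)$. The chain rule for relative entropy gives
\begin{equation}\label{KL}
\KL(P_f\|P_g)=\sigma^{-2}\,\bbE_f\sum_{t=1}^M|\ip{f-g}{\psi_t}|^2 .
\end{equation}
We write $I(U;W)$ for mutual information and use its standard properties \cite{CT}: data processing, the inequalities of Pinsker and Fano, and the bound $I(U;W)\le\bbE\,\KL(P_{W|U}\|P')$, valid for every fixed law $P'$.

\subsection{Invariant classes}
Let $X$ be a homogeneous Banach space on $\bbT^d$. This means that $X$ embeds continuously in $L^1$ and that translations act isometrically and strongly continuously on it. Examples are $L^r$ for $1\le r<\infty$, the continuous functions, and the Sobolev spaces $H^s$ with $s\geq 0$.

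\begin{definition}
An invariant class is a nonempty compact convex set $K\subset X$ with $K=-K$ that is invariant under translations. Its entropy $H(K,\rho)$ is the logarithm of the least number of closed balls of radius $\rho$ in $X$ that cover $K$. We put
$$
D_\sigma=\Big\{k\in\mathbb{Z}^d:\sup_{f\in K}|\hat f(k)|>\sigma\Big\},\qquad N_\sigma=\#D_\sigma .
$$
\end{definition}
The set $D_\sigma$ is finite, because the Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$.

\subsection{The wavelet classes}
Let $\{\varphi_{j,l}:j\ge0,\ 1\le l\le N_j\}$ be the periodized Meyer basis of $L^2(\bbT^d)$, with the constant function included in level $0$ \cite{Meyer}. It is orthonormal, and
\begin{equation}\label{meyer}
N_j\asymp2^{jd},\qquad \|\varphi_{j,l}\|_1\lesssim 2^{-jd/2},\qquad \hat\varphi_{j,l}(k)=0\ \text{ for } |k|_\infty>2^{j+1}.
\end{equation}
Let $\theta_j\in\mathbb{C}^{N_j}$ be the vector of coefficients $\theta_{j,l}=\ip{f}{\varphi_{j,l}}$.

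\begin{definition}
A class $K\subset L^2$ is level-symmetric if it is preserved by permuting coefficients within each level, and by multiplying coefficients by scalars of modulus at most one.
\end{definition}
An example is the Besov ball $B^s_{p,q}$, which consists of those $f$ for which the sequence $2^{j(s+d/2-d/p)}\|\theta_j\|_p$ has $\ell^q$ norm at most one. For $d=1$ we also consider the ball $BV=\{f:\|f\|_\infty+|Df|(\bbT)\le1\}$, where $|Df|$ is the total variation measure. Implied constants may depend on $d$, $s$, $p$, $q$ and the wavelet basis.

\section{Examples}\label{s:ex}
\begin{enumerate}
\item \textbf{Plain wavelet encoding.} Suppose that each profile is a multiple of a single $\varphi_{j,l}$, chosen adaptively or not, and that $\sigma=1$. Then the $L^2$ risk on $B^s_{2,2}$, $s>0$, is $\gtrsim M^{-s/(2s+3d)}$ (Remark \ref{r:plain}). Fourier encoding achieves $M^{-s/(2s+2d)}$, so plain wavelet encoding is worse by a power of $M$.

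\item \textbf{Multiplexed encoding.} Wavelets become competitive when several are measured at once. Let $h_1,\ldots,h_n$ be bounded by one with disjoint supports, and let $m\ge n$. The profiles
\begin{equation}\label{multiplex}
\psi_t=\sum_{\nu=1}^n e^{2\pi i\nu t/m}h_\nu,\qquad t=1,\ldots,m,
\end{equation}
are bounded by one. A discrete Fourier transform of the $m$ measurements returns every $\ip{f}{h_\nu}$, with independent Gaussian errors of variance $\sigma^2/m$.

\item \textbf{Very small noise.} Let $K=\{\sum_{k=1}^Nc_ke_k:\sum|c_k|\le1\}\subset L^2(\bbT)$ and $\sigma<1$, so that $N_\sigma=N$. Consider a Fourier scheme with at most $N/2$ samples. When $f=0$, some $k\in\{1,\ldots,N\}$ is missed with probability at least $1/2$. On that event $e_k$ and $-e_k$ cannot be distinguished, so the risk is at least $1/\sqrt2$. However, there are $M$ linear functionals that determine every $f\in K$ to within $C\sqrt{(\log N)/M}$ \cite{GG}. They can be rescaled to bounded profiles, and then give a risk of this order once $\sigma$ is small enough. Taking $M\approx\sqrt N$ shows that the term $N_\sigma$ in Theorem \ref{t:univ} cannot be omitted, or even replaced by $N_\sigma/4$.
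\end{enumerate}

\section{Main results}\label{s:main}

\subsection{Universality of Fourier encoding}
The \emph{power spectrum} of a non-adaptive scheme is the probability distribution on $\mathbb{Z}^d$ given by
\begin{equation}\label{spectrum}
p_k=\frac1M\sum_{t=1}^M\bbE|\hat\psi_t(k)|^2\quad(k\ne0),\qquad p_0=1-\sum_{k\neq0}p_k .
\end{equation}
For $n\in\mathbb{N}$, the associated \emph{Fourier design} samples each $k\in D_\sigma$ exactly $\lceil np_k\rceil$ times, and samples $n$ further frequencies drawn independently from $p$. It uses at most $2n+N_\sigma$ samples, each at the noise level $\sigma$.

\begin{theorem}\label{t:univ}
Let $K$ be an invariant class in $X$, and let $\sigma>0$ and $M\geq2$. Suppose that a non-adaptive scheme with $M$ measurements has risk at most $\rho>0$ on $K$, in the norm of $X$. Put $H=H(K,\rho)$. Let $\gamma=1/2$ if $X$ is a Hilbert space, and $\gamma=1$ otherwise. Then for every integer $n\ge M/3$ there is a reconstruction from the associated Fourier design with risk at most
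$$
C\rho\left(1+\frac{\log(2+H)}{\log(6n/M)}\right)^{\gamma},
$$
where $C$ is an absolute constant. In particular, with another absolute constant,
$$
\RF(M+N_\sigma)\le C\rho\,\big(\log(2+H)\big)^\gamma .
$$
\end{theorem}

\begin{corollary}\label{c:poly}
Let $K\ne\{0\}$ be an invariant class with $H(K,\epsilon)\le A\epsilon^{-b}$ for all $\epsilon>0$, and fix $\sigma,\eta>0$. Then, for all large $M$ and with constants independent of $M$,
$$
\RF(2M)\lesssim(\log M)^\gamma\,\Rna(M),\qquad \RF(M^{1+\eta})\lesssim\Rna(M).
$$
\end{corollary}

With $X=L^2$, this covers the ball of bounded images of bounded total variation in any dimension, and the balls of anisotropic and mixed Sobolev spaces of positive smoothness.

\subsection{The limits of adaptive encoding}
In the remaining theorems, $\sigma=1$ and the error is measured in $L^2$.

\begin{theorem}\label{t:adapt}
For each $M\ge2$ there is a deterministic non-adaptive Fourier scheme with $\mathcal{O}(M\log M)$ samples such that, on every level-symmetric subset of the unit ball of $L^2(\bbT^d)$, its risk is
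$$
\lesssim\Rad(M)+M^{-1/2}.
$$
\end{theorem}

\begin{theorem}\label{t:besov}
Let $1\le p,q\le\infty$ and $\delta=s-d(1/p-1/2)_+>0$, and put $s_c=d(2/p-1)_+$. On $B^s_{p,q}$, as $M\to\infty$,
$$
\RF(M)\asymp\Rad(M)\asymp
\begin{cases}
M^{-s/(2s+2d)}, & s>s_c,\\[2pt]
\big((\log M)/M\big)^{\delta/(2\delta+d)}, & s<s_c.
\end{cases}
$$
\end{theorem}

\subsection{Sharp results for functions of bounded variation}
The case $d=s=p=1$ has $s=s_c$, and here the conclusion of Theorem \ref{t:besov} fails.

\begin{theorem}\label{t:BV}
Let $d=1$. On each of the classes $BV$ and $B^1_{1,1}$, as $M\to\infty$,
$$
\Rad(M)\asymp\left(\frac{\log M}{M}\right)^{1/4},\qquad
\RF(M)\asymp\RaF(M)\asymp\Rna(M)\asymp\left(\frac{\log^2M}{M}\right)^{1/4}.
$$
The first rate is attained by an adaptive multiplexed Haar encoding.
\end{theorem}

Since $B^1_{1,1}$ is level-symmetric, the factor $\log M$ in Theorem \ref{t:adapt} cannot be replaced by $o(\log M)$.

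\section{Proof of Theorem \ref{t:univ}}\label{s:p1}
We shall take the difference of two images that the Fourier data cannot tell apart, and measure it repeatedly with the competing scheme. After each round we replace it by its posterior mean. A round moves it by about $\rho$ and at least halves the information it carries. After about $\log H$ rounds it is invisible to the competing scheme, and must therefore be small.

Throughout this section $\|\cdot\|$ is the norm of $X$, $\kappa=n/M$, and
$$
Q(u,v)=\frac{M}{\sigma^2}\sum_kp_k\,\mathrm{Re}\big(\overline{\hat u(k)}\,\hat v(k)\big),\qquad Q(u)=Q(u,u).
$$

\subsection{Symmetrizing the competing scheme}
Draw $z$ uniformly from $\bbT^d$, apply the given scheme to $f(\cdot+z)$, and translate the output back. We call this the \emph{symmetrized scheme}, and write $P_f$ for the law of its data $(z,\omega,y)$. Since $K$ and the norm are translation-invariant, its risk is at most $\rho$.

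\begin{lemma}\label{l:sym}
For every $u\in K$ we have $\KL(P_u\|P_0)\le Q(u)$ and $\|u\|\le4\rho\big(1+2\sqrt{Q(u)}\big)$.
\end{lemma}
\begin{proof}
The function $z\mapsto\ip{u(\cdot+z)}{\psi_t}$ has Fourier coefficients $\hat u(k)\overline{\hat\psi_t(k)}$. The first claim therefore follows from \eqref{KL}, Parseval's identity and \eqref{spectrum}.

Let $v=u/(1+2\sqrt{Q(u)})$. Then $v\in K$ and $Q(v)\le1/4$. By Pinsker's inequality, $P_v$ and $P_0$ differ by less than $0.36$ in total variation. By Chebyshev's inequality,
$$
P_0(\|F\|\le2\rho)\ge3/4,\qquad P_0(\|F-v\|\le2\rho)\ge3/4-0.36 .
$$
These probabilities sum to more than one. So the two events intersect, and $\|v\|\le4\rho$.
\end{proof}

\subsection{Useful results with the Fourier design}
Let $Z$ denote all the data of the Fourier design. For $k\in D_\sigma$ with $p_k>0$, let $\bar y_k$ be the average of the $\lceil np_k\rceil$ prescribed samples at $k$. Let $(k_t,y_t)$, $1\le t\le n$, be the random samples. For $u\in K$, define the statistic
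$$
S_u(Z)=\frac{1}{\sigma^2}\sum_{k\in D_\sigma}np_k\,\mathrm{Re}\big(\overline{\hat u(k)}\,\bar y_k\big)
+\frac1{\sigma^2}\sum_{t:\,k_t\notin D_\sigma}\mathrm{Re}\big(\overline{\hat u(k_t)}\,y_t\big).
$$
Its mean is $\bbE_fS_u=\kappa Q(u,f)$.

\begin{lemma}\label{l:mgf}
For $u,f\in K$ and $|a|\le1$,
$$
\bbE_f\exp\big(a(S_u-\kappa Q(u,f))\big)\le\exp\big(2a^2\kappa Q(u)\big).
$$
\end{lemma}
\begin{proof}
The terms of $S_u$ are independent. The term belonging to $k\in D_\sigma$ is a real Gaussian of variance at most $np_k|\hat u(k)|^2/(2\sigma^2)$. It contributes at most $a^2np_k|\hat u(k)|^2/(4\sigma^2)$ to the logarithm of the left-hand side.

Now consider one random sample, at the frequency $k$. Put
$$
\alpha=|\hat u(k)|/\sigma,\qquad \beta=\mathrm{Re}\big(\overline{\hat u(k)}\hat f(k)\big)/\sigma^2
$$
if $k\notin D_\sigma$, and $\alpha=\beta=0$ otherwise. By the definition of $D_\sigma$, $|\beta|\le\alpha\le1$. Given $k$, the moment generating function of this term is $e^x$ with $x=a\beta+a^2\alpha^2/4$. Since $|x|\le\frac54|a|\alpha\le\frac54$, we have
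$$
e^x\le1+x+x^2\le1+a\beta+2a^2\alpha^2 .
$$
Averaging over $k$ gives at most $\exp(a\bbE\beta+2a^2\bbE\alpha^2)$. Multiplying the bounds for all the terms proves the lemma.
\end{proof}

Let $f$ now be drawn from a finitely supported prior on $K$, and let $Z$ be its Fourier data. Let $f'$ be drawn from the posterior law of $f$ given $Z$, conditionally independently of $f$. The pairs $(f,Z)$ and $(f',Z)$ have the same law. Put
\begin{equation}\label{U}
V=(f-f')/2,\qquad U=V/7 .
\end{equation}
Both take finitely many values, and these lie in $K$ because $K$ is convex and symmetric. The next proposition is the key step.

\begin{proposition}\label{p:transport}
For every random variable $W$ defined jointly with $U$,
$$
\bbE\,Q\big(\bbE[U|W]\big)\le\frac{1}{6\kappa}\,I(U;W).
$$
\end{proposition}
\begin{proof}
Fix $u\in K$, and let $\Delta=S_u(Z)-\kappa Q(u,f)$ and $\Delta'=S_u(Z)-\kappa Q(u,f')$. These have the same law, and $\kappa Q(u,V)=(\Delta'-\Delta)/2$. By convexity of the exponential and Lemma \ref{l:mgf},
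$$
\bbE\exp\big(\kappa Q(u,V)/4\big)\le\tfrac12\big(\bbE e^{\Delta'/4}+\bbE e^{-\Delta/4}\big)\le\exp\big(\kappa Q(u)/8\big).
$$
Let $\mu$ be the law of $V$, and let $\nu$ be any law on its support. We use the Donsker--Varadhan inequality
$$
\int g\,d\nu\le\KL(\nu\|\mu)+\log\int e^g\,d\mu
$$
with $g=\kappa Q(u,\cdot)/4$, where $u\in K$ is the mean of $\nu$. It gives $\kappa Q(u)/4\le\KL(\nu\|\mu)+\kappa Q(u)/8$, that is, $Q(u)\le8\,\KL(\nu\|\mu)/\kappa$.

Take for $\nu$ the conditional law of $V$ given $W$, and average over $W$. This yields $\bbE\,Q(\bbE[V|W])\le8I(V;W)/\kappa$. The claim follows because $U=V/7$ and $8/49<1/6$.
\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{t:univ}]
We first bound the Bayes risk for an arbitrary finitely supported prior. Let $U$ be as in \eqref{U}, and let $r=1/(6\kappa)\le1/2$.

Cover $K$ by $e^H$ balls of radius $\rho$. Let $W_0$ be the index of the first ball that contains $U$, and let $U_0=\bbE[U|W_0]$. Then $I(U;W_0)\le H$. Also $\|U-U_0\|\le2\rho$, since balls are convex.

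Given $U_i=\bbE[U|W_i]\in K$, let $W_{i+1}$ be the data obtained by running the symmetrized scheme on the image $U_i$, with a fresh seed, translation and noise. Since $U\to W_i\to W_{i+1}$ is a Markov chain,
$$
U_{i+1}:=\bbE[U|W_{i+1}]=\bbE[U_i|W_{i+1}].
$$
The reconstruction $F$ of the symmetrized scheme is a function of $W_{i+1}$, and $\bbE\|U_i-F\|^2\le\rho^2$. By Jensen's inequality, $\bbE\|U_{i+1}-F\|^2\le\rho^2$ as well. Hence
\begin{equation}\label{step}
\bbE\|U_i-U_{i+1}\|^2\le4\rho^2 .
\end{equation}
By data processing, Lemma \ref{l:sym} and Proposition \ref{p:transport},
$$
I(U;W_{i+1})\le I(U_i;W_{i+1})\le\bbE\,\KL(P_{U_i}\|P_0)\le\bbE\,Q(U_i)\le r\,I(U;W_i).
$$
Thus $\bbE\,Q(U_i)\le r^{i+1}H$ for all $i\ge0$. Let $m\geq0$ be the least integer with $r^{m+1}H\le1$, so that $m\le\log(2+H)/\log(6\kappa)$. The second part of Lemma \ref{l:sym} gives $\bbE\|U_m\|^2\le(12\rho)^2$. Summing the increments, we obtain
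$$
\big(\bbE\|U\|^2\big)^{1/2}\le2(m+1)\rho+12\rho .
$$
Suppose that $X$ is a Hilbert space. As $U_{i+1}$ is a conditional expectation of $U_i$,
$$
\bbE\|U_i\|^2=\bbE\|U_{i+1}\|^2+\bbE\|U_i-U_{i+1}\|^2,
$$
and the same holds for $U$ and $U_0$. So in this case \eqref{step} gives $\bbE\|U\|^2\le4(m+1)\rho^2+144\rho^2$. In either case, Jensen's inequality yields
\begin{equation}\label{bayes}
\bbE\big\|f-\bbE[f|Z]\big\|^2\le\bbE\|f-f'\|^2=196\,\bbE\|U\|^2\le C^2\rho^2(1+m)^{2\gamma}.
\end{equation}

It remains to pass from priors to the worst case. Let $K_0\subset K$ be a finite $\epsilon$-net, and consider reconstructions with values in its convex hull. The loss is convex, so the vectors in $\mathbb{R}^{K_0}$ that dominate the mean square errors of some such reconstruction form a convex set. By \eqref{bayes} and the separating hyperplane theorem, one reconstruction has mean square error at most $2C^2\rho^2(1+m)^{2\gamma}$ at every point of $K_0$.

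If $\|f-f_0\|\le\epsilon$, then $\sup_k|\hat f(k)-\hat f_0(k)|=\mathcal{O}(\epsilon)$. By \eqref{KL} and Pinsker's inequality, the laws of $Z$ under $f$ and $f_0$ then differ by $\mathcal{O}(\epsilon)$ in total variation, uniformly in $f$ and $f_0$. The loss is bounded by the squared diameter of $K$. Hence, for small $\epsilon$, the same reconstruction has mean square error at most $3C^2\rho^2(1+m)^{2\gamma}$ on all of $K$. This proves the first assertion, and the second is the case $n=\lfloor M/2\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:poly}]
Fix a nonzero $u\in K$. Since $Q(u)\le M\|u\|_1^2/\sigma^2$, Lemma \ref{l:sym} shows that $\Rna(M)\gtrsim M^{-1/2}$. Take a scheme with risk at most $\rho=2\Rna(M)$. Then $\log(2+H)\lesssim\log M$. Apply the theorem with $n=\lfloor M/2\rfloor$ and with $n=\lfloor M^{1+\eta}/3\rfloor$.
\end{proof}

\section{Proof of Theorems \ref{t:adapt} and \ref{t:besov}}\label{s:p2}
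From now on $\sigma=1$. For $\theta\in\mathbb{C}^N$, let $\theta_1^*\ge\theta_2^*\ge\cdots$ be the moduli of its entries. Define
$$
\cE(\theta,\tau)=\min_{0\le k\le N}\Big\{\sum_{i>k}(\theta_i^*)^2+\tau^2k\log(eN/k)\Big\}.
$$
Choosing $k$ to be the largest index with $(\theta_k^*)^2>\tau^2\log(eN/k)$, or $k=0$ if there is none, shows that
\begin{equation}\label{sumform}
\cE(\theta,\tau)\le\sum_{i=1}^N\min\big\{(\theta_i^*)^2,\ \tau^2\log(eN/i)\big\}.
\end{equation}
We shall bound the risk from above and from below in terms of $\cE$.

\subsection{An upper bound for Fourier schemes}
The first lemma is a form of the oracle inequality of Birg\'e and Massart \cite{BM}. We include the proof because we need its small remainder.

\begin{lemma}\label{l:BM}
Let $y=\theta+z\in\mathbb{C}^N$, where the entries of $z/\tau$ are independent standard complex Gaussians. There is an estimator $\tilde\theta$ with $\bbE\|\tilde\theta-\theta\|_2^2\lesssim\cE(\theta,\tau)+\tau^2N^{-2}$.
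\end{lemma}
\begin{proof}
Let $\pen(k)=80\tau^2k\log(eN/k)$, which is increasing and subadditive on $[0,N]$. Let $\tilde\theta$ minimize $\|y-v\|_2^2+\pen(\#\mathrm{supp}\,v)$. Take any $v$ with $k$ nonzero entries, and let $S$ be the union of the supports of $v$ and $\tilde\theta$. Minimality and subadditivity give
$$
\|\tilde\theta-\theta\|_2^2\le\|v-\theta\|_2^2+2\|z_S\|_2\|\tilde\theta-v\|_2+2\pen(k)-\pen(\#S).
$$
The second term on the right is at most $8\|z_S\|_2^2+\frac14\|\tilde\theta-\theta\|_2^2+\frac14\|v-\theta\|_2^2$. It therefore suffices to bound the mean of $\max_S(8\|z_S\|_2^2-\pen(\#S))_+$. We have $x_+\le16\tau^2e^{x/(16\tau^2)}$ and $\bbE e^{\|z_S\|_2^2/(2\tau^2)}=2^{\#S}$. So this mean is at most
$$
16\tau^2\sum_{k=1}^N\binom Nk2^k\Big(\frac{eN}k\Big)^{-5k}\le16\tau^2\sum_{k=1}^N\Big(\frac{eN}k\Big)^{-3k}\le\frac{16\tau^2}{(eN)^2}\sum_{k\ge1}e^{-k}.\qedhere
$$
\end{proof}

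\begin{proposition}\label{p:upper}
Let $M_j>0$ and $\tau_j^2=N_j/M_j$, and suppose that $\mathcal{J}=\{j:M_j\ge N_j\}$ is finite. There is a deterministic non-adaptive Fourier scheme with $\mathcal{O}(\sum_{j\in\mathcal{J}}M_j)$ samples such that, whenever $\|f\|_2\lesssim1$,
$$
\bbE\|F-f\|_2^2\lesssim\sum_{j\ge0}\cE(\theta_j,\tau_j)+\sum_{j\in\mathcal{J}}\tau_j^2N_j^{-2}.
$$
\end{proposition}
\begin{proof}
For $j\in\mathcal{J}$, sample each frequency with $|k|_\infty\le2^{j+1}$ exactly $\lceil M_j/N_j\rceil$ times. By \eqref{meyer} and orthonormality, this gives $\theta_j$ in white noise of variance at most $\tau_j^2$, and we apply Lemma \ref{l:BM}. For $j\notin\mathcal{J}$, estimate $\theta_j$ by zero. Here $\tau_j>1$, so the error is $\|\theta_j\|_2^2\lesssim\min\{\|\theta_j\|_2^2,1\}\le\cE(\theta_j,\tau_j)$.
\end{proof}

\subsection{A lower bound for adaptive schemes}
\begin{lemma}\label{l:fano}
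Let $\Lambda_1,\ldots,\Lambda_n$ be disjoint nonempty finite sets of wavelet indices, and let $a_i\geq0$. Let $f=\sum_ia_i\varepsilon_i\varphi_{\lambda_i}$, where the $\lambda_i\in\Lambda_i$ and $\varepsilon_i\in\{\pm1\}$ are uniform and independent. For any scheme, put
$$
I_i=a_i^2\,\bbE\sum_t|\ip{\varphi_{\lambda_i}}{\psi_t}|^2 .
$$
Then $\bbE\|F-f\|_2^2\ge\frac1{20}\sum a_i^2$, where the sum is over those $i$ with $I_i\le\frac13\log(2\#\Lambda_i)$.
\end{lemma}
\begin{proof}
Fix such an $i$ with $a_i>0$, and let $m=2\#\Lambda_i$. Condition on all the other terms of $f$, and compare $P_f$ with $P_{f-a_i\varepsilon_i\varphi_{\lambda_i}}$. By \eqref{KL}, the conditional mutual information between $(\varepsilon_i,\lambda_i)$ and the data is at most $I_i$.

Guess $(\varepsilon_i,\lambda_i)$ by the candidate nearest to the projection of $F$ onto the coordinates in $\Lambda_i$. Let $\pi$ be the probability of a wrong guess. Fano's inequality gives $\frac23\log m\le h(\pi)+\pi\log m$, where $h$ is the binary entropy. Since $h(1/10)<\frac12\log2$, this forces $\pi>1/10$. The candidates are at least $\sqrt2a_i$ apart, so a wrong guess entails a squared error of at least $a_i^2/2$ on $\Lambda_i$. Now sum over $i$.
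\end{proof}

\begin{proposition}\label{p:lower}
If $K$ is level-symmetric, then
$$
\Rad(M)^2\gtrsim\sup_{f\in K}\sum_{j\ge0}\cE\big(\theta_j,\sqrt{N_j/M}\big).
$$
\end{proposition}
\begin{proof}
Fix $f\in K$ and finitely many levels. In level $j$, let $n_j=\max\{1,\lfloor N_j/4\rfloor\}\ge N_j/7$. Choose disjoint sets $\Lambda_{j,i}$, $1\le i\le n_j$, of sizes $\lfloor\sqrt{N_j/i}\rfloor$. This is possible because the sizes sum to at most $N_j$. Note that $\log(2\#\Lambda_{j,i})\gtrsim\log(eN_j/i)$. Put
$$
a_{j,i}^2=\min\big\{(\theta_{j,i}^*)^2,\ c\,(N_j/M)\log(2\#\Lambda_{j,i})\big\}.
$$
By level symmetry, the random function of Lemma \ref{l:fano} lies in $K$.

However the profiles are chosen, $|\ip{\varphi_{j,l}}{\psi_t}|^2\le\|\varphi_{j,l}\|_1^2\lesssim1/N_j$. So, for small $c$, every index satisfies the condition of the lemma, and $\Rad(M)^2\gtrsim\sum a_{j,i}^2$. The terms in \eqref{sumform} are nonincreasing in $i$, so the first $n_j$ of them make up at least one seventh of the sum. Hence $\sum_ia_{j,i}^2\gtrsim\cE(\theta_j,\sqrt{N_j/M})$.
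\end{proof}

\begin{remark}\label{r:plain}
In plain wavelet encoding, $\sum_l|\ip{\varphi_{j,l}}{\psi_t}|^2\lesssim2^{-jd}$, because $\|\varphi_{j,l}\|_\infty\ge1/\|\varphi_{j,l}\|_1$. Choose $j$ with $2^{j(2s+3d)}\asymp M$. Apply Lemma \ref{l:fano} to the singletons of level $j$, with $a_i=c2^{-j(s+d/2)}$. The $I_i$ have average $\mathcal{O}(c^2)$, so for small $c$ at least half of them satisfy the condition. The risk on $B^s_{2,2}$ is therefore $\gtrsim2^{-js}$, as claimed in Section \ref{s:ex}.
\end{remark}

\subsection{The proofs}
\begin{proof}[Proof of Theorem \ref{t:adapt}]
Take $M_j=M$ for all $j$ in Proposition \ref{p:upper}. Then $\#\mathcal{J}\lesssim\log M$ and the remainder is $\mathcal{O}(1/M)$. The main term is $\lesssim\Rad(M)^2$ by Proposition \ref{p:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:besov}]
For the upper bounds we may assume that $p\le2$, by H\"older's inequality. Then $\|\theta_j\|_p\lesssim r_j:=2^{-j\delta}$. We use the following classical estimate (cf.\ \cite{DJ}). If $\|\theta\|_p\le r$ and $\ell=\log(e+N\tau^p/r^p)$, then
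\begin{equation}\label{DJ}
\cE(\theta,\tau)\lesssim\min\big\{N\tau^2,\ r^p\tau^{2-p}\ell^{1-p/2},\ r^2\big\}.
\end{equation}
The three terms come from $k=N$, from $k=\lfloor\min\{N,(r/\tau)^p\ell^{-p/2}\}\rfloor$ and from $k=0$, together with $\sum_{i>k}(\theta_i^*)^2\le r^2(k+1)^{1-2/p}$.

Apply Proposition \ref{p:upper} with $M_j=M2^{-\epsilon|j-J|}$, where $\epsilon>0$ is small and $J$ is chosen below. The scheme uses $\mathcal{O}(M)$ samples, the remainder is $\mathcal{O}(2^{\epsilon J}/M)$, and
\begin{equation}\label{middle}
r_j^p\tau_j^{2-p}\asymp M^{-(1-p/2)}\,2^{-jp(s-s_c)}\,2^{\epsilon(1-p/2)|j-J|}.
\end{equation}

\textbf{Case 1:} $s>s_c$. Choose $2^{2J(s+d)}\asymp M$. At $j=J$, the first two terms of \eqref{DJ} are both of order $2^{-2Js}$. The first decreases geometrically as $j$ decreases from $J$. By \eqref{middle}, and since $\ell\lesssim1+j-J$, the second decays geometrically for $j>J$. The sum over $j$ and the remainder are therefore $\mathcal{O}(2^{-2Js})$. For the lower bound, apply Proposition \ref{p:lower} to the function whose level-$J$ coefficients all equal $c2^{-J(s+d/2)}$ and whose other coefficients vanish. It belongs to $B^s_{p,q}$ for small $c$, and $\cE(\theta_J,\sqrt{N_J/M})\gtrsim2^{-2Js}$.

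\textbf{Case 2:} $s<s_c$. Choose $2^{J(2\delta+d)}\asymp M/\log M$. For $j>J$ use the third term of \eqref{DJ}. For $j\le J$ use the second, with $\ell\lesssim\log M$. By \eqref{middle} this bound is of order $r_J^2$ at $j=J$ and decreases geometrically as $j$ decreases. The sum and the remainder are $\mathcal{O}(r_J^2)$. For the lower bound, take the function $r_J\varphi_{J,1}$. For it,
\begin{equation}\label{spike}
\cE\big(\theta_J,\sqrt{N_J/M}\big)=\min\big\{r_J^2,\ (N_J/M)\log(eN_J)\big\}\asymp r_J^2 .
\end{equation}
In both cases, replacing $M$ by a constant multiple affects only the constants.
\end{proof}

\section{Proof of Theorem \ref{t:BV}}\label{s:p3}
Since $\|\varphi_{j,l}\|_\infty+\|\varphi_{j,l}'\|_1\lesssim2^{j/2}$, the ball $B^1_{1,1}$ lies in a fixed multiple of $BV$. Dilating a class by $A\ge1$ multiplies each of the four risks by at most $A$, as one sees by dividing the data by $A$ and adding noise. So it suffices to prove the upper bounds on $BV$ and the lower bounds on $B^1_{1,1}$. Let $M$ be large and put $L=\lceil\log_2M\rceil$.

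\subsection{A tree estimate}
For $f\in BV$ and $\mu>0$, let $\cT_\mu$ be the set of half-open dyadic intervals $I$ with $|I|\,|Df|(I)>\mu$. The following estimate is of the weak type studied in \cite{CDPX}.

\begin{lemma}\label{l:tree}
For $f\in BV$ and $\mu,\lambda>0$,
$$
\sum_{I\in\cT_\mu}\frac1{|I|}\le\frac2\mu,\qquad
\sum_I\frac{\min\{|I|\,|Df|(I),\lambda\}^2}{|I|}\le4\lambda,\qquad
\sum_{j\ge1}\sum_l\min\{|\theta_{j,l}|^2,2^j\lambda^2\}\lesssim\lambda .
$$
\end{lemma}
\begin{proof}
The set $\cT_\mu$ is finite and consists of its minimal elements and their ancestors. The minimal elements are disjoint. Each of them, together with its ancestors, contributes at most $2/|I|\le2|Df|(I)/\mu$. This proves the first bound. Multiplying it by $2\mu$ and integrating over $0<\mu<\lambda$ gives the second.

The Meyer wavelet has a primitive in the Schwartz class. Integration by parts therefore gives
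$$
2^{-j/2}|\theta_{j,l}|\lesssim\sum_{|n|\le2^{j-1}}(1+|n|)^{-4}\,|I_{j,l+n}|\,|Df|(I_{j,l+n}),
$$
where the $I_{j,l}$ are the dyadic intervals of length $2^{-j}$, indexed cyclically. If the left side exceeds $\mu$, then $I_{j,l+n}\in\cT_{c\mu(1+|n|)^2}$ for some $n$. By the first bound, the sum of $2^j$ over all such $(j,l)$ is $\mathcal{O}(1/\mu)$. Integrating as before gives the third bound.
\end{proof}

\subsection{An adaptive Haar encoding}
\begin{proposition}\label{p:haar}
On $BV$ we have $\Rad(M)^2\lesssim\sqrt{L/M}$.
\end{proposition}
\begin{proof}
Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere, and let $c_I=\ip{f}{h_I}$. Then
$$
f=\hat f(0)+\sum_Ic_Ih_I/|I|,\qquad |c_I|\le|I|\,|Df|(I).
$$
The scheme considers only the intervals of length at least $M^{-1/2}$, which occupy at most $L$ levels. Let $m=\lfloor M/(12L)\rfloor\ge\sqrt M$ and $\lambda=m^{-1/2}$. By \eqref{multiplex}, a \emph{round} of $m$ measurements returns $c_I$ for all $I$ in any disjoint family of these intervals, with independent errors of variance $\lambda^2$.

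\emph{The scheme.} Initially the shortest intervals are active. In each round all active intervals are measured. An active interval is \emph{dismissed} as soon as the average of its measurements has modulus at most $2\lambda$. An interval becomes active once both of its children have been dismissed, so the active intervals are always disjoint. After $10L$ rounds, we \emph{keep} every interval that has not been dismissed. We then use at most $L+1$ further rounds, one per level and one for the mean, to measure afresh $\hat f(0)$ and the $c_I$ of the kept intervals. All other coefficients are estimated by zero. At most $12Lm\le M$ measurements are used, and
\begin{equation}\label{haarerr}
\bbE\|F-f\|_2^2=\lambda^2+\sum_I\frac{\lambda^2\,\bbP(I\text{ kept})+|c_I|^2\,\bbP(I\text{ not kept})}{|I|}.
\end{equation}
For the analysis, we may assign to each interval in advance its own independent sequence of measurement errors. Let $n_I$ be the number of measurements after which $I$ would be dismissed.

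\emph{Intervals in $\cT_\lambda$.} These have length greater than $\lambda\ge M^{-1/2}$, so the scheme considers them. If $|c_I|\ge4\lambda$, then
$$
\bbP(n_I<\infty)\le\sum_{n\ge1}e^{-n|c_I|^2/(4\lambda^2)}\le2e^{-|c_I|^2/(4\lambda^2)}.
$$
So for each $I\in\cT_\lambda$ the numerator in \eqref{haarerr} is $\mathcal{O}(\lambda^2)$. By Lemma \ref{l:tree}, these intervals contribute $\mathcal{O}(\lambda)$.

\emph{Intervals outside $\cT_\lambda$.} By Lemma \ref{l:tree}, their terms $|c_I|^2/|I|$ sum to at most $4\lambda$. Let $I\notin\cT_\lambda$ be considered by the scheme. Every dyadic $I'\subseteq I$ has $|c_{I'}|\le\lambda$. Hence $\bbP(n_{I'}>n)\le e^{-n}$ and $\bbE e^{n_{I'}/2}\le5$.

The interval $I$ is kept only if $\sum n_{I'}>10L$ along some chain descending from $I$ to a shortest interval. There are at most $2^L$ such chains, each of length at most $L$. Therefore
$$
\bbP(I\text{ kept})\le2^L\,5^L\,e^{-5L}\le M^{-3}.
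$$
The sum of $1/|I|$ over all intervals considered is at most $2M$, so these terms contribute $\mathcal{O}(\lambda^2)$. Altogether \eqref{haarerr} is $\mathcal{O}(\lambda)$, and $\lambda\asymp\sqrt{L/M}$.
\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{t:BV}]
Proposition \ref{p:lower} and the computation \eqref{spike}, with $\delta=1/2$, give $\Rad(M)^2\gtrsim\sqrt{L/M}$. Together with Proposition \ref{p:haar}, this determines the order of $\Rad$.

Next apply Proposition \ref{p:upper} with $M_j=M/L$, which uses $\mathcal{O}(M)$ samples. We have
$$
\cE(\theta_j,\tau_j)\lesssim\sum_l\min\{|\theta_{j,l}|^2,\ 2^jL^2/M\}.
$$
For $j\in\mathcal{J}$ this follows from \eqref{sumform}. For $j\notin\mathcal{J}$ it follows from $\cE(\theta_j,\tau_j)\le\|\theta_j\|_2^2$ and $|\theta_{j,l}|\le1<\tau_j$. Level $0$ and the remainder contribute $\mathcal{O}(L^2/M)$, so Lemma \ref{l:tree} gives $\RF(M)^2\lesssim L/\sqrt M$.

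It remains to prove the matching lower bound for a scheme that is non-adaptive or is a Fourier scheme. Consider the levels $j$ with $M^{1/3}\le2^j\le M^{2/5}$. Their number $L'$ satisfies $L'\asymp L$ and $L'\le L$. For a small constant $c>0$, put
$$
a_j=\frac{c\,2^{j/2}L}{\sqrt M},\qquad k_j=\Big\lfloor\frac{\sqrt M}{c\,2^jL^2}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{2^j}{k_j}\Big\rfloor .
$$
For large $M$ we have $1\le k_j\le M^{1/6}$, so $\log n_j\gtrsim L$. In level $j$, take $k_j$ disjoint sets $\Lambda_i$ of size $n_j$, each with amplitude $a_j$. Since $\sum_j2^{j/2}k_ja_j\le L'/L\le1$, the random function of Lemma \ref{l:fano} lies in $B^1_{1,1}$.

For a set $\Lambda_i$ in level $j$ we have
\begin{equation}\label{decouple}
I_i=\frac{a_j^2}{n_j}\sum_{l\in\Lambda_i}\bbE\sum_t|\ip{\varphi_{j,l}}{\psi_t}|^2 .
\end{equation}
For a non-adaptive scheme, this holds because the profiles are independent of $f$. For a Fourier scheme, it holds because $|\ip{\varphi_{j,l}}{e_k}|$ does not depend on $l$.

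Let $E_j=\bbE\sum_t\sum_l|\ip{\varphi_{j,l}}{\psi_t}|^2$. By Bessel's inequality, $\sum_jE_j\le M$. So at least half of our levels have $E_j\le2M/L'$. On such a level, \eqref{decouple} shows that the average of the $I_i$ is at most
$$
\frac{a_j^2E_j}{n_jk_j}\le\frac{2a_j^2E_j}{2^j}\lesssim c^2L .
$$
For small $c$, at least half of the sets in this level therefore satisfy $I_i\le\frac13\log(2n_j)$. Since $k_ja_j^2\asymp M^{-1/2}$, Lemma \ref{l:fano} shows that the squared risk is $\gtrsim L/\sqrt M$.
\end{proof}

\section{Conclusions and future work}
In the model \eqref{model}, the view taken in \cite{AHP} is correct well beyond linear wavelet approximation. Once $M\ge N_\sigma$, Fourier sampling with at most $2M$ samples matches any non-adaptive encoding on any invariant class, up to a logarithm of the entropy. At a fixed noise level, adaptive encodings gain only a constant on Besov balls off the critical line. For univariate functions of bounded variation they save a factor $\log M$.

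Several questions remain. We do not know whether the logarithm in Theorem \ref{t:univ} is necessary. The reconstruction in that theorem depends on $K$ and comes from a minimax argument, so we make no claim about its cost. The theorem does not cover adaptive schemes or nonconvex classes, and on the critical line we have determined the rates only for the two classes of Theorem \ref{t:BV}. Finally, \eqref{model} ignores relaxation, motion and the acquisition of samples along trajectories, all of which matter in a physical scanner.

\end{document}
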